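# Push, Pop, Interfere: Universal Linear Computation in the Soft Stack of DeltaStack

Claude

*Autonomous unpublished manuscript*

## Abstract

DeltaStack (Nguyen et al., 2026) makes a stack differentiable by blurring its pointer with a Laplacian kernel and writing push and pop as delta-rule updates. Its existing analysis ignores the blur. We ask what the blurred stack can do to its own contents, and show that it can apply any linear map that does not increase norms. For every fixed kernel sharpness, a vector in $\mathbb C^D$ can be stored so that any contraction is applied to it, with error $\varepsilon$ and no rescaling, by $\mathrm{poly}(D/\varepsilon)$ soft actions. These actions push only zeros, and all their probabilities lie in $[0.09,0.67]$. As a consequence, one fixed two-layer network solves a complete problem for quantum logarithmic space ($\mathsf{BQL}$), with constant margin and logarithmic precision. Conversely, every fixed DeltaStack network can be approximated in quantum logarithmic space. The previous guarantee was $\mathsf{NC}^1$-hardness, and the same architecture with a discrete stack stays within classical logarithmic space.

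## 1. Introduction

A differentiable data structure is usually judged by how well it imitates the discrete one. DeltaStack (Nguyen et al., 2026) attaches such a structure to DeltaNet. A real-valued pointer moves by the difference of the push and pop probabilities, a Laplacian kernel spreads it over the slots, and both operations are rank-one updates. Its authors show that the model inherits an $\mathsf{NC}^1$-complete problem from DeltaNet, and they give a construction for bounded-depth Dyck languages.

**The Relaxation Gap.** The first of these results switches the stack off. The second takes actions with probability one and treats the slots as non-overlapping. A network with finite weights has fractional actions and overlapping pointers, so its stack updates do not commute. Which transformations do they generate?

**The Obstacle of Erasure.** One might expect very few. Each update only shrinks the contents along one direction, so the reflections that give DeltaNet its state-tracking power (Grazzi et al., 2025) are unavailable. The direction cannot be chosen freely either: it lies on a fixed curve, and the pointer cannot travel along that curve without applying erasures on the way.

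**Approach.** Frequent erasure along a slowly turning direction loses almost nothing, a fact known as the Zeno effect. We find two such ways for the pointer to cross stored data. It can creep forward, or it can advance while hopping between two nearby points. Because the kernels overlap, the two crossings act differently. Going out by one and returning by the other applies a dispersive filter to the data, and dispersion lets stored waves interfere.

We prove three results:

- **Universality:** On a suitable isometric code, the soft stack approximately realizes every contraction with polynomial overhead, at every finite sharpness (Theorem 4.4). This is unconditional, and no larger set of matrices is possible.
- **Hardness:** One fixed two-layer network over twelve letters solves a $\mathsf{BQL}$-complete problem under logspace reductions (Theorem 4.5).
- **Matching upper bound:** Every fixed DeltaStack network can be approximated to inverse-polynomial accuracy in quantum logspace (Theorem 4.6).

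## 2. Related work

**Expressivity of Recurrent Models.** Merrill et al. (2026) place fixed-size linear RNNs in $\mathsf{PNC}^1\subseteq\mathsf L$, even with exact rational arithmetic, and show that DeltaNet and RWKV-7 attain this class. They also show that $\mathsf L$ is the corresponding bound for nonlinear RNNs at logarithmic precision. These bounds do not cover DeltaStack, whose stack can grow while its parameters stay fixed (Nguyen et al., 2026, Remark 4.5). A DeltaNet of growing width can multiply large reflections directly, but it has growing parameters and free choice of keys. Here the only control is one bounded scalar per token.

**Differentiable Stacks.** Kaszás et al. (2026) study the stack of Joulin & Mikolov (2015) with bounded action logits. They prove that a token pushed $n$ steps earlier is retrieved with weight $O(n^{-1/2})$. Our construction also has bounded logits, yet it stores, transforms and reads data at constant amplitude.

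**Ideas from Physics.** Dragging a state by projections goes back to von Neumann and to Aharonov & Vardi (1980). Burgarth et al. (2013) obtain non-commuting gates from loops of projections. Farías et al. (2014) build gates from phase masks and the Talbot effect, which is the revival of a periodic wave under dispersion. Comb-shaped codes appear in Gottesman et al. (2001). Factorizations into diagonal and circulant matrices are studied by Huhtanen & Perämäki (2015) and López Pastor et al. (2021). We borrow these ideas and prove the quantitative versions we need. The new step is to find a programmable dispersive filter inside the DeltaStack update (Lemma 4.2).

## 3. Background

### 3.1. DeltaStack

The rows of the stack matrix evolve independently, so we write the update for one row $\mathbf J_t\in\mathbb R^s$. Two rows together are identified with a vector in $\mathbb C^s$. Given action probabilities $\alpha_t$ over push, pop and no-op, a value $v_t$ and a sharpness $\gamma>0$,

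$$p_t=p_{t-1}+\alpha_t^{\rm push}-\alpha_t^{\rm pop},\qquad \phi(p)[j]=\frac{e^{-\gamma|j-p|}}{\sum_{l=0}^{s-1}e^{-\gamma|l-p|}},\qquad \phi_t=\phi(p_t),$$

$$\mathbf J_t=\underbrace{(\mathbf I-\alpha_t^{\rm push}\phi_t\phi_t^\top)(\mathbf I-\alpha_t^{\rm pop}\phi_{t-1}\phi_{t-1}^\top)}_{\mathbf A_t}\mathbf J_{t-1}+\alpha_t^{\rm push}v_t\phi_t. \tag{1}$$

The read is $v_t^{\rm read}=\langle\phi_t,\mathbf J_t\rangle$. The reads of all rows enter the associative memory:

$$\mathbf S_t=\mathbf S_{t-1}(\mathbf I-\beta_t\mathbf k_t\mathbf k_t^\top)+\beta_t(\mathbf v_t-\mathbf v_{t-1}^{\rm read})\mathbf k_t^\top,\qquad \mathbf o_t=\mathbf S_t\mathbf q_t. \tag{2}$$

Here $\|\mathbf k_t\|\le1$ and $\beta_t\in[0,2]$, and $p_0,\mathbf J_0,\mathbf S_0$ are zero. The transitions in (1) and (2) are *contractions*, meaning that their operator norm is at most one. Errors add along products of contractions, and we use this throughout.

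A *network* has a fixed alphabet, depth, width and weights, with $e^{-\gamma}$ rational. On inputs of length $n$ it uses $s=n$ slots, and its output is a linear readout at the last position. A layer may omit its stack, in which case it is a DeltaNet layer.

The maps around the recurrences (projections, gates, residual MLPs) act position-wise. We assume that they can be evaluated to $O(\log n)$ bits in logspace, and that their values and Lipschitz constants grow at most polynomially with the input norm. Our construction needs only ReLU MLPs.

### 3.2. Quantum Logarithmic Space

$\mathsf{BQL}$ is the class of promise problems decidable with bounded error by uniform quantum algorithms using $O(\log n)$ qubits and polynomial time. Its complete problems include approximating the inverse and the determinant of a well-conditioned matrix. We use two published facts.

- **(F1)** Intermediate measurements do not change the class. Every problem in it is decided, with error at most $1/3$, by a logspace-constructible circuit of Hadamard, CNOT and $\pi/8$ gates on $O(\log n)$ qubits. The circuit starts from the zero state and accepts if its first qubit is measured as 1 (Fefferman & Remscrim, 2021, Theorem 1 and Definition 5).
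- **(F2)** Entries of a product of polynomially many contractions of polynomial dimension can be estimated to any inverse-polynomial additive error in quantum logspace, with bounded failure probability (Girish et al., 2021).

## 4. Methodology

Fix $\gamma>0$, and put $r=e^{-\gamma}$, $\sigma=r^2$ and $\tau=\sqrt{1-\sigma^2}$. Implied constants may depend on $\gamma$. In Sections 4.1–4.3 the slots are indexed by all of $\mathbb Z$. Appendix A.4 passes to a finite stack.

### 4.1. From soft actions to projections

Call an action *mild* if it equals $\mathrm{softmax}(\rho,-\rho,0)$ with $|\rho|\le1$. Its probabilities lie in $[0.09,0.67]$. It moves the pointer by $2\sinh\rho/(1+2\cosh\rho)$, which covers $[-\frac12,\frac12]$. An *idle* step has $\rho=0$ and value $0$. Define

$$\mathbf u(p)=\phi(p)/\|\phi(p)\|,\qquad \Pi(p)=\mathbf I-\mathbf u(p)\mathbf u(p)^\top.$$

A *walk* is a sequence of positions $p_0,\dots,p_m$ whose *moves* have length at most $\frac12$. Its operator is $\mathcal T=\Pi(p_m)\cdots\Pi(p_1)$, applied to states orthogonal to $\mathbf u(p_0)$.

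**Lemma 4.1.** *Let $|p'-p|\le\frac12$. One mild action with value $0$, followed by $K$ idle steps, moves the pointer from $p$ to $p'$ and acts on $\mathbf u(p)^\perp$ as $\Pi(p')$, up to error $e^{-\Omega(K)}$.*

*Proof.* The first pop factor fixes the state. All later factors fix $\mathbf u(p')^\perp$ and shrink the component along $\mathbf u(p')$. Each idle step multiplies that component by $(1-\|\phi(p')\|^2/3)^2$. The function $\|\phi\|$ is continuous, positive and periodic, so it is bounded below. $\square$

### 4.2. A lossless tape inside the stack

Write $\mathbf u_j=\mathbf u(j)$ for integers $j$. Let $\mathbf L_j$ and $\mathbf R_j$ be the unit vectors in the directions

$$\mathbf u_j-2r\mathbf u_{j+1}+r^2\mathbf u_{j+2}\qquad\text{and}\qquad \mathbf u_{j+2}-2r\mathbf u_{j+1}+r^2\mathbf u_j,$$

respectively. These are the backward and forward innovations of a second-order autoregression. When the pointer is at $i$, we store a *tape* $x\in\ell^2(\mathbb Z)$ as

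$$\Phi_i x=\sum_{j<i}x_j\mathbf L_j+\sum_{j\ge i}x_j\mathbf R_j.$$

Let $\Sigma$ be the right shift on tapes, and define

$$f(z)=\frac{\sigma-z}{1-\sigma z},\qquad F=f(\Sigma)=\sigma\mathbf I-\tau^2\sum_{l\ge1}\sigma^{l-1}\Sigma^l. \tag{3}$$

Since $|f|=1$ on the unit circle, $F$ is orthogonal. For an integer interval $I$ with coordinate projection $1_I$, put $F_I=1_IF1_I+(\mathbf I-1_I)$. We call the contractions $F_I$ and $F_I^\top$ *sweeps*.

**Lemma 4.2.** *Each $\Phi_i$ is an isometry with range orthogonal to $\mathbf u(p)$ for all $p\in[i,i+1]$. For every $\eta\in(0,1)$:*

1. ***Transport.*** *There are walks from $i$ to $i\pm1$, of length $\mathrm{poly}(1/\eta)$, with $\|\mathcal T\Phi_i-\Phi_{i\pm1}\|\le\eta$.*
2. ***Sweep.*** *For $I\subseteq[0,\ell)$ there is a closed walk at $0$, of length $\mathrm{poly}(\ell/\eta)$ and contained in $[-2,\ell+2]$, with $\|\mathcal T\Phi_0-\Phi_0F_I\|\le\eta$. The same holds for $F_I^\top$.*

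At $\sigma=0$ the filter $F$ is a signed shift. At every finite sharpness $\sigma>0$, and different frequencies travel at different speeds.

### 4.3. Coupling dispersion with phase masks

Let $N'$ be odd, let $N=2N'$, and let $P$ be a multiple of $8N'$. Set

$$\zeta=e^{2\pi\mathrm i/P},\qquad z_0=e^{\mathrm i\omega_0}=f(\zeta),\qquad B=P^9,\qquad W=P^8,\qquad M=NB.$$

The map $f$ is an involution, so $f(z_0)=\zeta$. Divide $[0,MW)$ into *bins* of length $B$, and define an isometry $E:\mathbb C^N\to\ell^2(\mathbb Z)$ by

$$(Ea)_j=\frac{z_0^{-j}\,a_{\lfloor j/B\rfloor\bmod N}}{\sqrt{BW}}\quad(0\le j<MW), \tag{4}$$

with zeros elsewhere. Thus $a$ is repeated $W$ times on a carrier wave. Sweeping one bin changes its phase. Sweeping the whole tape many times mixes the bins.

Identify $\mathbb C^N$ with $\mathbb C^2\otimes\mathbb C^{N'}$ by the Chinese remainder theorem, and identify $\mathbb C^{N'}$ with $e_0\otimes\mathbb C^{N'}$. A *two-level* unitary is one that acts on only two coordinates.

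**Proposition 4.3.** *Let $U$ be a product of $G$ two-level unitaries on $\mathbb C^{N'}$. There is a product $\mathcal F$ of $G\cdot\mathrm{poly}(P)$ sweeps, on intervals within $[0,\mathrm{poly}(P))$, such that $\|\mathcal FE-EU\|=O(G\sqrt N/P)$ on $\mathbb C^{N'}$.*

### 4.4. Theory

#### 4.4.1. REALIZABLE TRANSFORMATIONS

**Theorem 4.4.** *Fix $\gamma>0$. For every $D\ge1$ and $\varepsilon\in(0,1)$ there are a stack size $s=\mathrm{poly}(D/\varepsilon)$, a slot $p_*$ and a linear isometry $\mathcal E:\mathbb C^D\to\mathbb C^s$ with the following property. For every contraction $A\in\mathbb C^{D\times D}$, some sequence of $n=\mathrm{poly}(D/\varepsilon)$ mild actions starts and ends at $p_*$ and satisfies*

$$\|\mathbf A_n\cdots\mathbf A_1\,\mathcal E-\mathcal E A\|\le\varepsilon.$$

No matrix of norm greater than $1+\varepsilon$ can satisfy this inequality, so contractions are exactly the matrices realizable to every accuracy. The code does not depend on $A$, so the sequences can be concatenated. By contrast, with one-hot pointers all the $\mathbf A_t$ are diagonal and commute.

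#### 4.4.2. QUANTUM LOGSPACE

**Theorem 4.5.** *For every $\gamma>0$ with $e^{-\gamma}$ rational, there is a two-layer network over twelve letters, with one scalar stack and only mild actions, such that the following holds. Every problem in $\mathsf{BQL}$ has a logspace reduction to token strings on which the output is at least $1$ for yes-instances and at most $-1$ for no-instances. Arithmetic with $O(\log n)$ bits suffices.*

**Theorem 4.6.** *For every network and every constant $c$, the output on a string of length $n$ can be estimated within $n^{-c}$, with probability at least $2/3$, in quantum logspace.*

Deciding the sign of the output of the network in Theorem 4.5, given that its magnitude is at least one, is therefore $\mathsf{BQL}$-complete.

*Remark* 4.7. Appendix A proves Lemma 4.2, Proposition 4.3 and Theorem 4.4. Appendix B proves Theorems 4.5 and 4.6. Three comparisons follow.

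- **Soft Stack vs. RNNs:** Give the same logspace preprocessing to a fixed linear RNN, or to a log-precision nonlinear RNN. The result stays in $\mathsf L$ (Merrill et al., 2026). Neither model can match our network unless quantum and deterministic logspace coincide.
- **Soft Stack vs. Discrete Stack:** Replace $\phi$ by a one-hot vector, and replace the action softmax by an arg max with an inverse-polynomial gap. Each read is then zero or an earlier pushed value, which a counter can locate. The simulation in Appendix B.3 becomes deterministic and runs in logspace. Any power beyond $\mathsf L$ thus comes from the relaxation.
- **Parallel Depth:** Suppose logspace-uniform bounded fan-in circuits of depth $o(\log^2n)$ approximated our network within $\frac12$. Evaluating them would put $\mathsf{BQL}$ in deterministic space $o(\log^2n)$, improving the $O(\log^2n)$ simulation of Watrous (2003).

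## 5. Discussion and Limitations

**Expressivity and Training.** The results are theoretical, and we report no experiments. The polynomials have large degree, and the constants deteriorate as $\gamma$ grows. We do not claim that gradient descent finds these schedules.

**Scope of the Hardness Result.** Theorem 4.5 concerns inputs prepared by a reduction and a stack that grows with their length. It does not say which context-free languages are recognized from raw input. The separations in Remark 4.7 are conditional, although the three theorems are not.

## 6. Conclusion

The kernel that makes DeltaStack differentiable also makes its stack a universal linear machine. Pointer motion alone can apply any contraction to suitably stored data, and approximating a fixed network is exactly as hard as quantum logspace. It remains open how far the polynomial overhead can be reduced, and which other pointer kernels are universal.

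# A. Proof for Theorem 4.4

## A.1. Preliminaries: The Dragging Lemma

**Lemma A.1.** *Let $\mathcal V$ be a finite-dimensional subspace. For $q\in[0,1]$, let $\mathcal H(q)$ be a hyperplane of $\mathcal V$ whose unit normal $\mathbf n(q)\in\mathcal V$ is Lipschitz in $q$. Projecting successively onto $\mathcal H(l/m)^\perp$, for $l=1,\dots,m$, fixes $\mathcal V^\perp$ and sends $\mathbf n(0)$ to $(1-O(1/m))\,\mathbf n(1)$.*

*Proof.* We have $\mathcal H(q)^\perp=\mathcal V^\perp\oplus\mathrm{span}(\mathbf n(q))$. Each projection sends the previous normal $\mathbf n$ to $\langle\mathbf n,\mathbf n'\rangle\mathbf n'$, where $\mathbf n'$ is the next normal. The factor is $1-\frac12\|\mathbf n-\mathbf n'\|^2=1-O(m^{-2})$. $\square$

## A.2. Proof of Lemma 4.2

**Kernel Geometry.** The vector $\mathbf u(p)$ is a positive multiple of $\mathbf w(p)=(r^{|j-p|})_j$. Between consecutive integers, each coordinate of $\mathbf w$ solves $y''=\gamma^2y$. Hence

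$$\mathbf w(i+q)=\frac{\sinh(\gamma(1-q))}{\sinh\gamma}\mathbf w(i)+\frac{\sinh(\gamma q)}{\sinh\gamma}\mathbf w(i+1),\qquad0\le q\le1. \tag{5}$$

The $\mathbf u_i$ are linearly independent, because $(1+r^2)\mathbf I-r(\Sigma+\Sigma^{-1})$ sends $\mathbf w(i)$ to $(1-r^2)e_i$. Put

$$\mathcal W_i=\mathrm{span}(\mathbf u_i,\mathbf u_{i+1}),\qquad\mathcal V_i=\mathrm{span}(\mathbf u_i,\mathbf u_{i+1},\mathbf u_{i+2}).$$

Summing geometric series gives

$$g_l:=\langle\mathbf u_0,\mathbf u_l\rangle=r^{|l|}(1+|l|\tanh\gamma).$$

In particular,

$$g_1=\frac{2r}{1+r^2},\qquad1-g_1^2=\tanh^2\gamma,\qquad g_1^2-g_2=\sigma\tanh^2\gamma. \tag{6}$$

Moreover, $g_l-2rg_{l-1}+r^2g_{l-2}=0$ for all $l\ge1$. For $l\ge2$ this holds because $r$ is a double root of the recurrence. For $l=1$ it is the first identity in (6). Therefore

$$\mathbf L_j\perp\mathbf u_l\quad(l\ge j+1),\qquad\mathbf R_j\perp\mathbf u_l\quad(l\le j+1). \tag{7}$$

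Pairing $\mathbf L_j$ and $\mathbf R_j$ with their defining expressions now gives $\langle\mathbf L_j,\mathbf u_j\rangle>0$ and $\langle\mathbf R_j,\mathbf u_{j+2}\rangle>0$.

By (7), the vectors defining $\Phi_i$ are orthonormal and orthogonal to $\mathcal W_i$. With (5), this proves the first assertion of the lemma. All of these vectors except $\mathbf R_i$ are also orthogonal to $\mathcal V_i$.

**Transport.** The vectors $\mathbf u(q)$ and $\mathbf u(q+\frac12)$ are never parallel, by (5). Their angle is bounded below by periodicity. Alternating between the two positions therefore converges geometrically, uniformly in $q$, to the projection onto the orthogonal complement of their span. We call this *clearing at $q$*.

Move from $i$ to $i+\frac12$, which does not change $\Phi_ix$. Then clear at $q$ as $q$ runs through a fine grid from $i+\frac12$ to $i+1$. On this range,

$$\mathbf u(q)=a_0\mathbf u_i+a_1\mathbf u_{i+1},\qquad\mathbf u(q+\tfrac12)=a_2\mathbf u_{i+1}+a_3\mathbf u_{i+2}.$$

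The coefficients are smooth in $q$. They are positive, except that $a_3=0$ at the start and $a_0=0$ at the end.

Consider the vector of $\mathcal V_i$ whose inner products with $\mathbf u_i,\mathbf u_{i+1},\mathbf u_{i+2}$ are

$$(a_1a_3,\ -a_0a_3,\ a_0a_2).$$

It is smooth in $q$, never zero, and normal to the cleared plane. By (7), it starts as a positive multiple of $\mathbf R_i$ and ends as a positive multiple of $\mathbf L_i$.

By Lemma A.1, the walk fixes $\mathcal V_i^\perp$ and sends $\mathbf R_i$ to within $\eta$ of $\mathbf L_i$, using $\mathrm{poly}(1/\eta)$ moves. This takes $\Phi_i$ to $\Phi_{i+1}$. Running through the grid backwards gives the reverse transport.

**One Creeping Step.** Define two unit vectors in $\mathcal W_i$:

$$\mathbf f_i=\frac{\mathbf u_{i+1}-g_1\mathbf u_i}{\tanh\gamma},\qquad\mathbf b_{i+1}=\frac{g_1\mathbf u_{i+1}-\mathbf u_i}{\tanh\gamma}.$$

By (5), $\mathbf u(p)$ traces a circular arc as $p$ goes from $i$ to $i+1$, and these are its initial and final unit tangents. Let the pointer creep along this arc in small moves. By Lemma A.1 with $\mathcal V=\mathcal W_i$, this fixes $\mathcal W_i^\perp$ and sends $\mathbf f_i$ to $\mathbf b_{i+1}$, with error inversely proportional to the number of moves.

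The plane $\mathcal V_i\cap\mathbf u_{i+1}^\perp$ has the two orthonormal bases $(\mathbf b_{i+1},\mathbf R_i)$ and $(\mathbf f_{i+1},\mathbf L_i)$. By (6) and (7),

$$\langle\mathbf b_{i+1},\mathbf f_{i+1}\rangle=\frac{g_1^2-g_2}{\tanh^2\gamma}=\sigma,\qquad\langle\mathbf b_{i+1},\mathbf L_i\rangle<0,\qquad\langle\mathbf R_i,\mathbf f_{i+1}\rangle>0.$$

These facts determine the change of basis:

$$\mathbf b_{i+1}=\sigma\mathbf f_{i+1}-\tau\mathbf L_i,\qquad\mathbf R_i=\tau\mathbf f_{i+1}+\sigma\mathbf L_i. \tag{8}$$

Creeping thus sends $\Phi_ix+c_i\mathbf f_i$ to $\Phi_{i+1}x'+c_{i+1}\mathbf f_{i+1}$, where $x'$ differs from $x$ only at $i$ and

$$x_i'=\sigma x_i-\tau c_i,\qquad c_{i+1}=\tau x_i+\sigma c_i. \tag{9}$$

**Sweep.** Let $I=[a,b)$. Transport from $0$ to $a$, so that $c_a=0$, and creep from $a$ to $b$. Solving (9) gives

$$x_i'=\sigma x_i-\tau^2\sum_{l=1}^{i-a}\sigma^{l-1}x_{i-l}\qquad(i\in I),$$

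so the new tape is $F_Ix$. Clearing at $b$ removes $c_b\mathbf f_b$ and leaves the tape intact. Finally, transport back to $0$. There are $O(\ell)$ stages, and we perform each with error $O(\eta/\ell)$.

For the transpose, reflect the slots by $j\mapsto1-j$. This exchanges $\mathbf L_j$ with $\mathbf R_{-1-j}$, and turns $\Phi_ix$ into $\Phi_{-i}$ applied to the reversed tape. The pointer moves freely within $[i,i+1]$ on the range of $\Phi_i$. So the mirror image of a sweep is also available, and reversing the coordinates of a Toeplitz block transposes it. $\square$

## A.3. Proof of Proposition 4.3

Put $Y=z_0^{-1}\Sigma$. This unitary shifts the envelope in (4) and keeps the carrier $z_0^{-j}$ fixed. A *mask* is a diagonal $N\times N$ matrix whose diagonal entries are powers of $\zeta$.

**Lemma A.2.** *For every mask $\Lambda$ and integer $h\ge0$, some product $\mathcal F$ of at most $PNW$ sweeps satisfies $\|\mathcal FY^hE-Y^hE\Lambda\|=O(1/P)$.*

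*Proof.* Let $I$ be a bin shifted by $h$. Let $\chi$ equal $z_0^{-j}$ on $I$ and zero elsewhere. Since $f(z_0)=\zeta$, the entry of $F_I\chi-\zeta\chi$ at offset $l$ in $I$ is a tail of the series (3). Its modulus is at most $\tau^2\sigma^l/(1-\sigma)$. Hence $\|F_I\chi-\zeta\chi\|=O(1)$, and

$$\|F_I^k\chi-\zeta^k\chi\|=O(P/\sqrt B)\,\|\chi\|\qquad(0\le k<P).$$

Sweep each shifted bin the number of times prescribed by $\Lambda$. The errors have disjoint supports, so the total relative error is $O(P/\sqrt B)=O(1/P)$. $\square$

Let $X$ be the cyclic shift $e_l\mapsto e_{l+1}$ on $\mathbb C^N$. Let $T$ act as $e^{\mathrm i\pi k^2/N}$ on the eigenspace where $X=e^{2\pi\mathrm ik/N}$. This is well defined because $N$ is even.

**Lemma A.3 (Talbot revival).** *There are positive integers $m,h=O(P^{20})$ with*

$$\|F^mE-\zeta^mY^hET\|=O(\sqrt N/P).$$

*Proof.* Write $f(e^{\mathrm i\omega})=e^{\mathrm i\theta(\omega)}$. Direct calculation gives

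$$\theta'(\omega)=\frac{\tau^2}{|1-\sigma e^{\mathrm i\omega}|^2},\qquad\theta''(\omega)=\frac{-2\sigma\tau^2\sin\omega}{|1-\sigma e^{\mathrm i\omega}|^4},\qquad\sin\omega_0=\frac{-\tau^2\sin(2\pi/P)}{|1-\sigma\zeta|^2}.$$

Thus $\kappa=\theta''(\omega_0)$ is positive and $\Theta(1/P)$, and $\theta'''$ is bounded. Choose positive integers

$$m=\frac{NB^2}{2\pi\kappa}+O(1),\qquad h=m\theta'(\omega_0)+O(1).$$

Both are $O(P^{20})$, since $N\le P$.

Let $\psi=Ea$ with $\|a\|=1$. We have two shift estimates:

$$\|Y^l\psi-\psi\|\le2\sqrt{l/B}\qquad(0\le l\le B), \tag{10}$$

$$\|Y^{lB}\psi-EX^la\|\le\sqrt{2/W}\qquad(0\le l\le N). \tag{11}$$

In (10), the two vectors differ only on the $l$ cells following each bin boundary, and each has norm $\sqrt{l/B}$ on that set. In (11), they differ only on the first $l$ bins and on the $l$ bins after the end.

Use the Fourier transform $\hat\psi(\xi)=\sum_j\psi_je^{\mathrm i(\omega_0+\xi)j}$ for $|\xi|\le\pi$. Under it, $Y$ is multiplication by $e^{\mathrm i\xi}$ and $F$ is multiplication by $e^{\mathrm i\theta(\omega_0+\xi)}$. Define

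$$\Omega=\{\xi:\ |\xi|\le2\pi P^{-7},\ \ \mathrm{dist}(M\xi,2\pi\mathbb Z)\le P^{-3}\}.$$

The part of $\psi$ with frequencies outside $\Omega$ has norm $O(1/P)$, as follows.

- By (10), the average of $Y^l\psi$ over $0\le l<P^7$ is within $2/P$ of $\psi$. The multiplier of this average has modulus at most $\pi/(P^7|\xi|)$. This is at most $\frac12$ where the first condition fails, so that part has norm at most $4/P$.
- By (11) with $l=N$, we have $\|Y^M\psi-\psi\|\le\sqrt2P^{-4}$. Where the second condition fails, $|e^{\mathrm iM\xi}-1|\ge2P^{-3}/\pi$. So that part has norm $O(1/P)$.

For $\xi\in\Omega$, write $M\xi=2\pi k+\delta$ with $k\in\mathbb Z$ and $|\delta|\le P^{-3}$. Then $|k|\le NP^2+1$ and $m|\xi|^3=O(1/P)$. Taylor's theorem gives

$$m\theta(\omega_0+\xi)-m\theta(\omega_0)-h\xi=\frac{(M\xi)^2}{4\pi N}+O(1/P)=\frac{\pi k^2}{N}+O(1/P).$$

Write $T=t(X)$ with $t(y)=\sum_{l<N}t_ly^l$. The $t_l$ form a column of a unitary matrix, so $\sum|t_l|\le\sqrt N$. Since $B\xi=(2\pi k+\delta)/N$,

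$$|t(e^{\mathrm iB\xi})-e^{\mathrm i\pi k^2/N}|\le\sqrt N\,|\delta|.$$

The multipliers of $F^m$ and $\zeta^mY^ht(Y^B)$ therefore differ by $O(1/P)$ on $\Omega$, and by at most $1+\sqrt N$ elsewhere. Their actions on $\psi$ differ by $O(\sqrt N/P)$. Finally, (11) gives $\|t(Y^B)\psi-ETa\|\le\sqrt{2N/W}$. $\square$

Call a unitary $V$ on $\mathbb C^N$ *available* if some product $\mathcal F$ of $\mathrm{poly}(P)$ sweeps within $[0,\mathrm{poly}(P))$ satisfies $\|\mathcal FE-EV\|=O(\sqrt N/P)$. Masks are available, and so is any product of a bounded number of available unitaries. It suffices to show that two-level unitaries are available.

**Conjugated Masks.** Take $I=[0,h+MW)$. Since $F$ is triangular, $F_I^m=1_IF^m$ and $(F_I^\top)^m=1_IF^{-m}$ on tapes supported in $I$. The ranges of $E$ and $Y^hE$ are supported there. Apply $F_I^m$, then Lemma A.2, then $(F_I^\top)^m$. Up to error $O(\sqrt N/P)$, the effect is

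$$E\ \mapsto\ \zeta^mY^hET\ \mapsto\ \zeta^mY^hE\Lambda T\ \mapsto\ ET^{-1}\Lambda T.$$

So $T^{-1}\Lambda T$ is available for every mask $\Lambda$.

**Circulants.** Let $Z=\mathrm{diag}(e^{2\pi\mathrm il/N})$ and $C=\mathrm{diag}(e^{\mathrm i\pi l^2/N})$, which are masks. Then

$$T^{-1}ZT=e^{-\mathrm i\pi/N}ZX=CXC^{-1}.$$

The first equality is checked on eigenvectors of $X$, whose index $k$ is lowered by one under $Z$. The second is checked on the $e_l$. Hence $\varphi(X)=C^{-1}T^{-1}\varphi(Z)TC$ for every function $\varphi$. Every circulant whose eigenvalues are powers of $\zeta$ is therefore available.

**Two-Level Gates.** View $\mathbb C^2\otimes\mathbb C^{N'}$ as two rows and $N'$ columns, with cyclic shifts $X_2$ and $X_{N'}$. Both $X_2\otimes\mathbf I$ and $\mathbf I\otimes X_{N'}$ are powers of $X$. Let $H$ be the $2\times2$ Hadamard gate, and let $Q=\mathrm{diag}(1,\mathrm i)$.

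1. The matrix $HQH\otimes\mathbf I$ is circulant with eigenvalues $1$ and $\mathrm i$. Since $H=e^{-\mathrm i\pi/4}Q(HQH)Q$, the matrix $H\otimes\mathbf I$ is available.
2. Consider rotating row 1 by $d$ places while fixing row 0. Its conjugate by $H\otimes\mathbf I$ is $\frac{\mathbf I+X_2}{2}\otimes\mathbf I+\frac{\mathbf I-X_2}{2}\otimes X_{N'}^d$, a circulant whose eigenvalues are $N'$-th roots of unity. So the rotation is available.
3. By the Euler decomposition, every $2\times2$ unitary is $\Lambda_1H\Lambda_2H\Lambda_3$ with diagonal unitaries $\Lambda_j$. Place these factors in one column, use identities in the others, and round the phases to powers of $\zeta$ at cost $O(1/P)$. Since $H^2=\mathbf I$, every unitary on a single column is available.

To act on coordinates $(0,a)$ and $(0,b)$, swap the two entries of column $b$ and rotate row 1 by $a-b$. The two coordinates now form column $a$. Apply the gate there, then undo the rotation and the swap. Summing the errors over $G$ gates proves the proposition. $\square$

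## A.4. Constructive Proof

**Representation.** Take $N'=2D+1$, and let $\mathcal E$ be the restriction of $\Phi_0E$ to the first $D$ coordinates of $\mathbb C^{N'}$.

**Dynamics.** The contraction $A$ is the upper-left block of the unitary

$$\begin{pmatrix}A&(\mathbf I-AA^*)^{1/2}\\(\mathbf I-A^*A)^{1/2}&-A^*\end{pmatrix},$$

which is a product of $O(D^2)$ two-level unitaries. Apply Proposition 4.3 with a sufficiently large $P=\mathrm{poly}(D/\varepsilon)$, chosen independently of $A$.

Next, erase the bins of the $D$ auxiliary coordinates. The sweep $F_{\{j\}}$ multiplies $x_j$ by $\sigma$, so $O(\log(2/\varepsilon))$ sweeps per cell suffice. Convert all sweeps to a closed walk by Lemma 4.2, and convert the walk to mild actions by Lemma 4.1. Polynomial length gives total error at most $\varepsilon/2$.

**Finite Stack.** Keep a range of slots that extends $K$ beyond all pointer positions and beyond $[0,MW+1]$. Renumber it from zero, and let $p_*$ be the old origin. Each pointer vector changes by $O(e^{-\gamma K})$. Truncating $\mathcal E$ changes it by $\mathrm{poly}(P)e^{-\gamma K}$, and replacing the result by its polar factor restores an isometry at the same cost. Taking $K=O(\log(2D/\varepsilon))$ keeps the additional error below $\varepsilon/2$. $\square$

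# B. Proofs for Theorems 4.5 and 4.6

## B.1. Preliminaries: Stability

**Lemma B.1.** *On polynomially bounded inputs of length $n$, a layer has polynomially bounded outputs. If its inputs and intermediate quantities are perturbed by at most a sufficiently small inverse polynomial $\eta$, its outputs change by at most $\mathrm{poly}(n)\,\eta$.*

*Proof.* The position-wise maps have this property by assumption. The pointer is a sum of at most $n$ increments, and $\phi$ is $2\gamma$-Lipschitz. Both recurrences have the form $y_t=A_ty_{t-1}+b_t$ with $\|A_t\|\le1$, so $\|y_t\|\le n\max_t\|b_t\|$. The perturbed transitions have norm at most $1+1/n$. Each of the $n$ local errors is therefore amplified by a factor of at most $e$. $\square$

## B.2. Constructive Proof of Theorem 4.5

**The Target Quantity.** Let $V$ be the circuit on $k=O(\log n)$ qubits given by (F1). Put $U=V^*OV$, where $O$ is diagonal with entries $+1$ on accepting basis states and $-1$ on the others. Then $U_{00}=2\Pr[\text{accept}]-1$. It is at least $\frac13$ on yes-instances and at most $-\frac13$ on no-instances.

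Each gate, and also $O$, is a product of at most $2^k$ two-level unitaries from a fixed finite set. Take $N'=2^k+1$ and a small constant $\varepsilon$. Proposition 4.3 gives sweeps with $\|\mathcal FEe_0-EUe_0\|\le\varepsilon$ and $P$ polynomial. Let $\mathcal C$ be the support of $Ee_0$, which has $BW$ cells.

**Writing and Reading.** Allow a move $p\to p'$ to carry a *payload* $v$. It then sends $\mathbf J\perp\mathbf u(p)$ to $\Pi(p')(\mathbf J+v\mathbf u(p))$, and its *signal* is $\langle\mathbf u(p'),\mathbf J+v\mathbf u(p)\rangle$. By (5) and (7), $\lambda=\langle\mathbf u(j+\frac12),\mathbf L_j\rangle$ is a positive constant.

1. **Write.** Suppose the state is $\Phi_jx$, with $x$ supported below $j$. By (7), it is orthogonal to $\mathbf u(p)$ for all $p\ge j$. Move to $j+\frac12$, move to $j+1$ with payload $v$, and clear at $j+1$. Of the added vector, only $\lambda v\mathbf L_j$ survives. The state becomes $\Phi_{j+1}(x+\lambda ve_j)$.
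2. **Read.** Suppose the state is $\Phi_{j+1}x$. The move from $j+1$ to $j+\frac12$ without payload has signal $\lambda x_j$. Clearing at $j$ then replaces $\mathbf L_j$ by $\sigma\mathbf R_j$, by (8). The state becomes $\Phi_jx'$, where $x'$ differs from $x$ only at $j$.

**The Walk.** Write cells $0,\dots,MW-1$, with payload $\cos(\omega_0j)$ on $\mathcal C$ and zero elsewhere. The tape is then $\lambda\sqrt{BW}\,\mathrm{Re}(Ee_0)$. Transport to $0$, apply $\mathcal F$, transport to $MW$, and read all cells from right to left.

All operators are real, so they commute with taking real parts. We choose the walks accurately enough that the state is always within $\varepsilon$ of its ideal value, which polynomial length permits. For $j\in\mathcal C$, the signal is then

$$\lambda^2\big(U_{00}\cos(\omega_0j)+\delta_j\big)+O(\varepsilon),\qquad\text{where }\sum_{j\in\mathcal C}\delta_j^2\le BW\varepsilon^2.$$

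Choose signs $\varsigma_j$ with $\varsigma_j\cos(\omega_0j)\ge|\cos(\omega_0j)|-0.01$. On each bin, the mean of $\cos^2(\omega_0j)$ is at least $\frac12-1/(2B|\sin\omega_0|)=\frac12-O(P/B)$. So for large $P$, the mean $\mu$ of $\varsigma_j\cos(\omega_0j)$ over $\mathcal C$ is at least $0.4$. By Cauchy–Schwarz, the mean of the signed signals over $\mathcal C$ is

$$\lambda^2\mu\,U_{00}+O(\varepsilon). \tag{12}$$

For small $\varepsilon$, this has the sign of $U_{00}$, and its magnitude is bounded below by a constant depending only on $\gamma$.

**The Network.** The alphabet consists of eight *digits* $d\in\{\pm1\}^3$ and the tokens WRITE, JUMP, ADD$_+$ and ADD$_-$.

The first layer has three scalar DeltaNet heads, with key and query $1$. They hold registers $\rho_1,\rho_2,\rho_3\in[-1,1]$. A digit has values $d$ and $\beta=\frac12$, so it performs $\rho\leftarrow(\rho+d)/2$. Other tokens have $\beta=0$. Thus $K$ digits set the registers to any prescribed values in $[-1,1]$, within $O(2^{-K})$.

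The second layer has one scalar DeltaStack head, with query $1$ and the following controls.

| Token | Action logits | Value | $\beta$ | Key |
|---|---|---|---|---|
| digit | $(0,0,0)$ | $0$ | $0$ | $1$ |
| WRITE | $(0,0,0)$ | $\rho_2$ | $0$ | $1$ |
| JUMP | $(\rho_1,-\rho_1,0)$ | $0$ | $0$ | $1$ |
| ADD$_\pm$ | $(0,0,0)$ | $0$ | $\mathrm{ReLU}(\rho_3)$ | $\mp1$ |

A fixed MLP computes the table. Indeed, for a token indicator $b\in\{0,1\}$, we have $b\,\mathrm{ReLU}(\pm\rho)=\mathrm{ReLU}(\pm\rho+b-1)$.

Encode each move as $K$ digits followed by WRITE, JUMP and ADD. Set $\rho_1$ to give the displacement and $\rho_2$ to the payload. On the $l$-th read of a cell $j\in\mathcal C$, set $\rho_3=1/l$ and use ADD$_{\varsigma_j}$. On all other moves, set $\rho_3=0$. Begin the walk with $O(K)$ moves without payload that carry the pointer to slot $K+2$, which serves as the origin.

**Correctness.** First suppose that the registers are exact and that the idle digit tokens perform exact projections. Before WRITE, the state is then orthogonal to $\mathbf u(p)$. WRITE adds $\frac13\rho_2\phi(p)$, and the pop factor of JUMP multiplies this term by $1-\alpha^{\rm pop}\|\phi(p)\|^2$. The read at JUMP is the signal multiplied by $\|\phi(p')\|(1-\alpha^{\rm push}\|\phi(p')\|^2)$.

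All these factors are positive. Every payload occurs on a move $j+\frac12\to j+1$, and every recorded signal occurs on a move $j+1\to j+\frac12$. So the factors do not depend on $j$. By (2), ADD$_\pm$ performs

$$S\leftarrow(1-\beta)S\pm\beta\,v^{\rm read}_{t-1},$$

which maintains a running mean. The final value of $S$ is therefore (12) times a positive constant depending only on $\gamma$. A fixed readout weight makes its magnitude at least $2$.

The actual run differs through register errors $O(2^{-K})$, incomplete projections $e^{-\Omega(K)}$, and boundary errors $O(e^{-\gamma K})$ once the pointer has reached the origin. Before that point, the ideal stack is zero. By Lemma B.1, taking $K$ and the working precision to be sufficiently large multiples of $\log n$ keeps the total error below $1$.

**The Reduction.** The token string is produced by loops of constant nesting depth with polynomial bounds. Its numerical data are $m$, $h$, the cosines, the fractions $1/l$ and the action logits. Each is given by elementary functions and is needed to only $O(\log n)$ bits. The string can therefore be written in logspace. $\square$

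## B.3. Proof of Theorem 4.6

**One Layer.** Suppose the input array of a layer can be queried. Its gates, pointers and pointer vectors can then be approximated in deterministic logspace. Unrolling (1) gives

$$v_t^{\rm read}=\sum_{l\le t}\alpha_l^{\rm push}v_l\;\phi_t^\top\mathbf A_t\cdots\mathbf A_{l+1}\phi_l.$$

Approximate the $\mathbf A_j$, and scale them by $1-1/\mathrm{poly}(n)$ so that they remain contractions. By (F2), each entry of each product can be estimated to any inverse-polynomial accuracy. Majority votes on comparisons with a polynomial grid of thresholds reduce the failure probability to $2^{-n}$. The reads follow by summation.

The memory (2) has constant size and can be run directly with $O(\log n)$ bits. By Lemma B.1, every output of the layer can thus be estimated to any inverse-polynomial accuracy, with exponentially small failure probability.

**Composition.** The next layer must receive the same answer each time it queries an entry. We ensure this by the random rounding of Saks & Zhou (1999). For each layer, store one random $O(\log n)$-bit offset, and round the layer's outputs to a grid of inverse-polynomial spacing $\Delta$ shifted by that offset.

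Choose the estimation error and the resolution of the offset to be at most $\Delta/n^3$. Condition on the earlier offsets. With probability $1-O(n^{-2})$, none of the $O(n)$ exact outputs on the rounded input lies within the estimation error of a rounding boundary. In that event, all successful estimates round to one fixed array, whose entries can be recomputed on demand.

The number of layers is constant, so this recursion uses logarithmic space and polynomially many estimates. A union bound controls the failure probability. By Lemma B.1, the grid spacings can be chosen so that the final error is at most $n^{-c}$. $\square$
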